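# Torque-Limited Tracking Control for the TORA Benchmark: A Three-Halves Law for the Stopping Time and the Critical Disturbance Exponent 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-point tracking for the rotor angle (modulo $2\pi$) of the TORA is studied under a fixed limit $\bar N$ on the physical motor torque. Two sharp exponents are found. First, with no disturbance and the rotor initially at rest, the minimum time to stop a cart oscillation of large amplitude $R$ is of order $R^{3/2}/\bar N$. Second, let the force on the cart be a sum of sinusoids with known nonresonant frequencies, plus a residual in $L^p$. Suppose that the state is measured exactly and that $\bar N$ exceeds an explicit level, set by a known bound on the sinusoids. Then one switching controller achieves global tracking with bounded states for all residuals with $1\le p\le3$. For $p>3$ no deterministic causal controller does so, however large the limit: each one is driven unbounded by some smooth residual of size $O(t^{-1/3})$.

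## I. Introduction

The translational oscillator with a rotational actuator (TORA, or RTAC) is a standard test problem in nonlinear control [1], [2]. Without disturbances it can be stabilized globally by cascade and passivity designs [1], [3], even with a saturated torque [4]. Tracking and disturbance rejection were treated in [5]–[7]. Quan and Cai [8] steered the rotor to a set point in the presence of any nonresonant sum of sinusoids. They split the plant additively into a linear primary system, which carries the external signals, and a nonlinear secondary system, which only has to be stabilized. The two parts fit together because the secondary stabilizer absorbs a coupling term that tends to zero. However, their input is unconstrained, and it differs from the motor torque by terms that grow with the cart amplitude. This raises a question: *which vanishing disturbances can be absorbed when the motor torque itself is bounded?*

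Linear theory suggests that all of them can. Undamped linear oscillators with a bounded force can be stopped in a time proportional to the amplitude [9]. Saturated damping also withstands small bounded disturbances and large nonresonant ones [10], [11]. The failures known for the double integrator [12], [13] concern saturated linear laws rather than all controllers. For the torque-limited TORA, we know of no earlier result on the large-amplitude stopping time or on the range of tolerable $L^p$ disturbances.

In this paper both are determined. The stopping time is of order $R^{3/2}/\bar N$ (*Corollary 1*). Under *Assumptions 1–3* below, residuals in $L^p$ can be tolerated exactly when $p\le3$ (*Theorem 3*). In particular, no deterministic causal controller with bounded torque absorbs all vanishing disturbances.

The heuristic reason is the following. A cart of amplitude $R$ turns the rotor into a pendulum with frequency of order $\sqrt R$, and a much faster rotor decouples from the cart. The motor can therefore draw only a power of order $\bar N\sqrt R$ from the energy $R^2/2$. Against a worst-case residual $d$, this suggests $\dot R\approx|d|-\bar NR^{-1/2}$ up to constants, which gives both exponents.

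The lower bounds rest on an adiabatic invariant, built by classical averaging [14]. Corrected energies of this kind were used to study slow dissipation in oscillator and rotor chains in [15], [16]. For the upper bounds, a small torque must first set the rotor spinning, although the pendulum potential is much stronger and keeps changing sign. This is done by a volume count like the one in data-rate theorems [17], [18], with the roles reversed: here the disturbance has too few choices to keep the state confined.

Section II states the problem and decomposes it. Section III gives the limits and the controller. Section IV treats the examples of [8], and Section V concludes. The longer proofs are in the Appendix.

## II. Torque-Limited Benchmark Problem and Its Decomposition

### A. Torque-Limited Benchmark Problem

In normalized form [1], [2], the cart position $\xi$ and the rotor angle $\theta$ satisfy
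$$
\ddot\xi+\xi+\varepsilon\frac{d^2}{dt^2}\sin\theta=F_d,\qquad \ddot\theta+\varepsilon\ddot\xi\cos\theta=N, \tag{1}
$$
where $0<\varepsilon<1$, $F_d$ is the disturbance force and $N$ is the motor torque. The model in [8] has states $x_1=\xi+\varepsilon\sin\theta$, $x_2=\dot x_1$, $x_3=\theta$, $x_4=\dot\theta$ and input
$$
u=\frac{N+\varepsilon\cos x_3\,[x_1-(1+x_4^2)\varepsilon\sin x_3]}{1-\varepsilon^2\cos^2x_3}. \tag{2}
$$
We regard $\theta$ as an angle modulo $2\pi$. Given $r\in(-\pi/2,\pi/2)$, the objective is $\theta(t)\to r$ with a bounded state.

*Assumption 1.* The state is measured exactly, $\varepsilon$ is known, and $|N|\le\bar N$.

*Assumption 2.* The disturbance is
$$
F_d=C_d^Tw+d,\qquad \dot w=Sw, \tag{3}
$$
where $S=-S^T$ is known and has no eigenvalue $\pm j$. The value $w(0)$ and the locally integrable residual $d$ are unknown.

Let $\eta_0=C_d^T(\mathrm{Id}+S^2)^{-1}w$, so that $\ddot\eta_0+\eta_0=C_d^Tw$.

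*Assumption 3.* A number $a$ is known such that $\sup|\ddot\eta_0|<a$ and $\varepsilon a<\bar N$.

*Remark 1.* Holding $\theta=r$ along the forced motion $\xi=\eta_0$ takes the torque $\varepsilon\ddot\eta_0\cos r$. Thus *Assumption 3* asks for more than the peak of this torque divided by $\cos r$. If $w=0$, every $\bar N>0$ is allowed.

For a given initial state, a *controller* is any deterministic rule that assigns to each disturbance a measurable torque within the limit, such that the torque on $[0,t]$ depends only on the disturbance on $[0,t]$. This includes every well-posed deterministic feedback, with or without memory and switching. The controller constructed below uses only the history of the state.

### B. Additive State Decomposition in Physical Coordinates

Following the idea of [8], write $\xi=\eta+\xi_s$, where the primary motion $\eta$ is any $C^2$ signal. Set $F=F_d-\ddot\eta-\eta$ and $N_s=N-\varepsilon\ddot\eta\cos\theta$. The secondary system is then an exact copy of the plant:
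$$
\ddot\xi_s+\xi_s+\varepsilon\frac{d^2}{dt^2}\sin\theta=F,\qquad \ddot\theta+\varepsilon\ddot\xi_s\cos\theta=N_s. \tag{4}
$$
We study (4) under the limit $|N_s|\le n$, for an arbitrary $n>0$.

Let $m(\theta)=(1-\varepsilon^2\cos^2\theta)^{1/2}$ and $\phi=\int_{\pi/2}^{\theta}m$. Then $\phi$ is an angle of period $L=\int_0^{2\pi}m$. Write $\langle\cdot\rangle$ for the mean over $\phi$. The function $\sigma(\phi)=\varepsilon\sin\theta$ is smooth and even, with $\langle\sigma\rangle=0$ and $\kappa:=\langle\sigma^2\rangle>0$. With $x=\xi_s+\sigma$ and $Q=N_s/m$, system (4) becomes
$$
\dot x=y,\quad \dot y=-x+\sigma+F,\quad \dot\phi=\omega,\quad \dot\omega=\sigma'(\phi)(x-\sigma)+q, \tag{5}
$$
where $q=Q-\sigma'F$. Note that $|Q|\le n$ implies $|N_s|\le n$, which in turn implies $|Q|\le n/\sqrt{1-\varepsilon^2}$.

Let $X=(x,y,\phi,\omega)$, and let $X_r$ be the equilibrium with $\theta=r$. Define
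$$
\begin{gathered}
\rho=\sqrt{x^2+y^2},\qquad U=-x\sigma+\tfrac12\sigma^2,\qquad h=\tfrac12\omega^2+U,\\
E=\tfrac12\rho^2+h=\tfrac12\left[y^2+(x-\sigma)^2+\omega^2\right],\qquad R=\sqrt{2E}.
\end{gathered} \tag{6}
$$
Thus $\rho$ is the cart amplitude, $h$ the rotor energy and $E$ the total energy. We always have $\rho\le R+1$, and $|\rho-R|\le1$ when $\omega=0$. Along (5),
$$
\dot h=-y\sigma+\omega q,\quad \dot E=yF+\omega q,\quad |\dot\rho|\le1+|F|,\quad |\dot R|\le|Q|+C|F|. \tag{7}
$$
In particular, solutions do not escape in finite time. Throughout, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\varepsilon$.

## III. Torque-Limited Tracking Control

We first describe a rapidly spinning rotor. This yields both a limit on every controller and a controller that attains the limit. The primary system is designed last.

### A. Adiabatic Invariant of the Rotor

Let $\Omega=\{\rho>1,\ h>6\rho\}$. On $\Omega$ we have $|U|<h/4$, so $\omega\ne0$. On each of the parts $\omega>0$ and $\omega<0$ we use the coordinates $(\phi,h,x,y)$, and subscripts denote partial derivatives in them.

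**Lemma 1.** There is a smooth function $J$ on $\Omega$ such that
$$
J^2=2h+O(\rho),\qquad J_h=(2h)^{-1/2}\left[1+O(\rho/h+h^{-1/2})\right], \tag{8}
$$
$$
JJ_h=1+\frac{\kappa x^2}{4h^2}+O(\rho^3/h^3+h^{-1/2}), \tag{9}
$$
and, along (5),
$$
\dot J=\omega qJ_h+O(h^{-1/2}+|F|/h). \tag{10}
$$

*Proof.* Given in Appendix A. $\square$

Combining (7)–(10) gives, on $\Omega$,
$$
\frac{d}{dt}\Big(E-\frac{J^2}2\Big)=yF-\omega q\Big[\frac{\kappa x^2}{4h^2}+O(\rho^3/h^3+h^{-1/2})\Big]+O(1+|F|). \tag{11}
$$

### B. Fundamental Limits for Secondary System

The next estimate holds at every rotor speed.

**Lemma 2.** There is a smooth function $W$ on $\{\rho>1\}$ such that
$$
W=\tfrac12\rho^2+O(\rho),\qquad |\dot W-yF|\le C\left[1+\sqrt\rho\,(|Q|+|F|)\right]. \tag{12}
$$

*Proof.* Given in Appendix B. $\square$

**Theorem 1.** Consider (5) with $|N_s|\le n$, and write $\rho_0=\rho(0)$. There is $\rho_*=\rho_*(\varepsilon,n)$ with the following properties.

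i) If $F=0$ and $\rho_0\ge\rho_*$, every torque needs time at least $c\rho_0^{3/2}/n$ to reduce $\rho$ to $\rho_0/2$.

ii) For every controller and every initial state, there is a smooth $F$ with $\sup_t(1+t)^{1/3}|F(t)|<\infty$ for which $x$ is unbounded. If $\rho_0\ge\rho_*$, it can be chosen with
$$
|F(t)|\le C(1+n)(\rho_0^{3/2}+t)^{-1/3}.
$$

*Proof.* i) Take a time interval on which $\rho$ passes from $\rho_0$ to $\rho_0/2$ while staying between these values. For large $\rho_0$, (12) shows that $W$ falls by at least $\rho_0^2/4$ on this interval, while $|\dot W|\le Cn\sqrt{\rho_0}$.

ii) Let $\beta$ be smooth and $2\pi$-periodic, with $0\le\beta\le1$, $\beta=0$ near $0$, and $\beta=1$ on $[\pi/2,3\pi/2]$. Let $\rho_k$ and $W_k$ be the values at time $2\pi k$. Let $y_k(t)$ be the velocity of the free oscillation $\ddot x+x=0$ issued from $(x,y)(2\pi k)$. Define
$$
F(t)=A\rho_k^{-3/2}\beta(t)y_k(t),\qquad 2\pi k\le t\le2\pi(k+1).
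$$
By causality, this recursion defines one smooth function of time.

Suppose that $\rho_k$ is large, so that $|F|\le A\rho_k^{-1/2}\le1$. During the period, $(x,y)$ stays within $4\pi$ of the free oscillation. Hence
$$
\int_{2\pi k}^{2\pi(k+1)}yF\,dt\ge\frac\pi2A\sqrt{\rho_k}-8\pi^2 .
$$
The error in (12) integrates to at most $C(1+n)\sqrt{\rho_k}$. Taking $A$ to be a large multiple of $1+n$, we get
$$
W_{k+1}\ge W_k+\sqrt{\rho_k}.
$$
For large $\rho$ we have $\rho^2/4\le W\le\rho^2$. So if $\rho_0\ge\rho_*$, induction gives $\rho_k\ge\rho_0/2$ and $W_{k+1}\ge W_k+W_k^{1/4}$ for all $k$. Therefore $W_{k+1}^{3/4}\ge W_k^{3/4}+\frac12$, and
$$
\rho_k^{3/2}\ge c(\rho_0^{3/2}+k).
$$
This gives the bound on $F$. Moreover, $|x|$ reaches $\rho_k-4\pi$ during the $k$th period.

For an arbitrary initial state, first apply $F=A'\beta(t)\cos t$ on $[0,2\pi]$. Whatever the torque, $y(2\pi)\ge y(0)-2\pi+\pi A'/2$. This exceeds $\rho_*$ for large $A'$, and the construction above then applies. $\square$

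*Remark 2.* Suppose that the torque may grow, with $|N_s|\le g(\rho)$ and $g(\rho)=o(\sqrt\rho)$. Use $F=A_0\beta y_k/\rho_k$ with any fixed $A_0\in(0,1]$. The gain per period is of order $A_0\rho_k$ and the error is $o(\rho_k)$, so large initial states still diverge. Hence no such torque gives global tolerance of small bounded disturbances.

### C. Stabilizing Controller Design for Secondary System

Put
$$
\mu(F)=\min\{|F|,|F|^3\},
$$
so that $\mu(F)\le|F|^p$ for $1\le p\le3$. Since $F=\dot y+x-\sigma$, the integral $\int_0^t\mu(F)$ is determined by the history of the state.

At high energy the controller works in *cycles*. The constants $K,D,\delta,b,R_*$ are fixed in this order in Appendices C and D, and $K,D$ depend only on $\varepsilon$. Reset the clock to zero at the start of a cycle. Let $R_0=R(0)>R_*$, and set
$$
v=\sqrt{KR_0},\quad \gamma=\frac n{8v},\quad \Delta=\frac3\gamma,\quad M=\lceil11\log_2R_0\rceil,\quad T=DM\Delta. \tag{13}
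$$
The cycle is *aborted* as soon as $\int_0^t\mu(F)=b/R_0$, if this happens before time $T$. Otherwise it ends at time $T$ and is *complete*. It has two steps.

*Step 1: bring $|\omega|$ to $v$.* If $|\omega(0)|>v$, brake with $Q=-n\operatorname{sign}\omega$ until $|\omega|=v$.

If $|\omega(0)|<v$, run a model $\bar X$ of (5) with zero disturbance and with input $\gamma\bar\omega$. At the times $\Delta,2\Delta,\dots$, add to $(\bar x,\bar y)$ a point of $\{-\delta,0,\delta\}^2$ nearest to $z=(x-\bar x,y-\bar y)$. Write $f(X)=\sigma'(\phi)(x-\sigma(\phi))$, $e=\phi-\bar\phi$ and $\lambda=\sqrt{R_0}$. Until $|\omega|=v$, apply
$$
Q=\gamma\bar\omega+f(\bar X)-f(X)-\lambda^2e-2\lambda\dot e. \tag{14}
$$

**Lemma 3.** For any $K,D\ge1$ there are $\delta,b>0$ such that the following holds for all large $R_0$. The state $\bar X(0)$ can be chosen as a function of $X(0)$ so that, for every $F$, the law (14) satisfies $|Q|\le n$ and is in use for a time less than $M\Delta$.

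*Proof.* Given in Appendix C. $\square$

*Step 2: modulate the spin.* Write $x=\rho\cos\psi$ and $y=-\rho\sin\psi$. From the first time at which $|\omega|=v$ until the cycle ends, apply
$$
Q=\frac{n\cos2\psi}{2\,\omega J_h}. \tag{15}
$$
A spinning rotor slightly stiffens the spring, by an amount that depends on its speed. The law (15) varies this stiffness at twice the cart frequency, as one does to stop a swing.

**Lemma 4.** The constants can be chosen so that every cycle is well defined, satisfies $|Q|\le n$, and obeys
$$
R(t)\le R_0+C\log R_0 .
$$
If the cycle is complete, then also
$$
R(T)\le R_0-\frac{cnT}{\sqrt{R_0}}\le R_0-1. \tag{16}
$$

*Proof.* Given in Appendix D. $\square$

At low energy we use a saturated passivity law of the kind in [3], [4]. A *local phase* starts by choosing the representative of $\theta-r$ in $(-\pi,\pi]$, which is then followed continuously. It uses
$$
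N_s=-\tfrac n2\left[\tanh(\theta-r)+\tanh\dot\theta\right],\qquad V=E+\tfrac n2\log\cosh(\theta-r). \tag{17}
$$
The phase ends if $V$ reaches $V_1+1$, where $V_1=(R_*^2+n\pi)/2$.

At the initial time, and whenever a cycle or a local phase ends, the controller starts a cycle if $R>R_*$ and a local phase otherwise.

**Theorem 2.** For every $n>0$, this controller satisfies $|N_s|\le n$ and has the following properties from every initial state.

i) If $\int_0^\infty\mu(F)<\infty$, then $X(t)$ is bounded and tends to $X_r$. This covers every $F\in L^p$ with $1\le p\le3$.

ii) If $F=0$, then $R\le R_*$ is reached within time $CR(0)^{3/2}/n$.

*Proof.* Given in Appendix E. $\square$

**Corollary 1.** Let $F_d=0$ and $|N|\le\bar N$ in (1). Suppose that the rotor is initially at rest and that the initial energy is $R^2/2$. For all $R$ above a level depending on $\varepsilon,\bar N,r$, the minimum time $T^*$ needed to reach the equilibrium with $\theta=r$ satisfies
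$$
c\,R^{3/2}/\bar N\le T^*\le C\,R^{3/2}/\bar N .
$$

*Proof.* Take $\eta=0$ and $n=\bar N$. The lower bound is *Theorem 1* i). For the upper bound, apply *Theorem 2* ii). As shown in Appendix E, (17) then brings the state into any given neighborhood of $X_r$ in a time independent of $R$. The linearization of (5) at $X_r$ is controllable, because $\sigma'\ne0$ there. Hence a small neighborhood can be steered to $X_r$ in unit time within the torque limit. $\square$

### D. Filter Design for Primary System

Let $S$ have $\ell$ distinct eigenvalues. Let $G(s)=g_0(s)/(s+1)^{\ell+2}$, where $g_0$ is the real polynomial of degree less than $\ell$ such that $G(\nu)=1/(1+\nu^2)$ at each eigenvalue $\nu$. Let $\eta$ be the response of $G$ to $F_d$ from rest. This filter can be driven by the measured state, since $F_d=\dot x_2+x_1-\varepsilon\sin x_3$.

**Lemma 5.** Under *Assumption 2*, if $d\in L^p$ with $1\le p<\infty$, then $F\in L^p$, $\eta$ is $C^2$, and $\eta-\eta_0$ tends to zero together with its first two derivatives.

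*Proof.* The transfer function from $F_d$ to $F$ is $1-(s^2+1)G(s)$. It is stable and proper, and it vanishes at the eigenvalues of the diagonalizable matrix $S$. It therefore maps $C_d^Tw$ to an exponentially decaying signal, and it maps $d$ into $L^p$.

The filters $G$, $sG$ and $s^2G$ are stable and strictly proper. Their responses to $C_d^Tw$ approach $\eta_0$, $\dot\eta_0$ and $\ddot\eta_0$. Their responses to $d$ are continuous and tend to zero. $\square$

### E. Controller Synthesis for Original System

Let $n=\bar N-\varepsilon a$. While $|\ddot\eta|<a$, apply
$$
N=\varepsilon\ddot\eta\cos\theta+N_s, \tag{18}
$$
with $N_s$ from *Theorem 2*. If $|\ddot\eta|$ reaches $a$, apply $N=0$ for whole units of time, until $|\ddot\eta|<a$ at the end of a unit. Then restart the secondary controller.

**Theorem 3.**

i) Under *Assumptions 1–3*, this controller respects the torque limit. For every initial state and every $d\in L^p$ with $1\le p\le3$, the state of (1) is bounded, $\theta(t)\to r$ and $\xi(t)-\eta_0(t)\to0$.

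ii) Under *Assumption 2*, take any finite limit $\bar N$, any controller, any initial state and any $w(0)$. There is a smooth $d$ with $\sup_t(1+t)^{1/3}|d(t)|<\infty$ for which $\xi$ is unbounded.

Consequently, under *Assumptions 1–3* and for $1\le p\le\infty$, a controller that meets the objective for all $d\in L^p$ exists if and only if $p\le3$.

*Proof.* i) By construction, $|N|\le\varepsilon a+n=\bar N$. By *Lemma 5* and *Assumption 3*, $|\ddot\eta|<a$ for all large $t$, so there is a last restart. From then on *Theorem 2* applies, because $F\in L^p$. Thus $\theta\to r$, and $\xi_s,\dot\xi_s,\dot\theta\to0$. Since $\xi=\eta+\xi_s$, *Lemma 5* gives the remaining claims.

ii) Use the decomposition with $\eta=\eta_0$. Then $F=d$, and the given controller induces a controller for (4) with limit $\bar N+\varepsilon\sup|\ddot\eta_0|$. Apply *Theorem 1* ii), and note that $\xi-x$ is bounded. The resulting $d$ belongs to $L^p$ for every $p>3$. $\square$

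## IV. Examples

The first example of [8] has $\varepsilon=0.2$, $r=0.5$ and $C_d^Tw=0.02\sin2t$. Then $\sup|\ddot\eta_0|=0.08/3$, so we may take $a=0.027$. By *Theorem 3*, any limit $\bar N>0.0054$ permits tracking from every initial state, even after an arbitrary $L^3$ force is added.

The second example adds $0.02\sin1.5t$, which contributes the amplitude $0.036$ to $\ddot\eta_0$. Then $a=0.063$ and any $\bar N>0.0126$ suffice.

In both examples, every bounded residual that decays like $t^{-0.34}$ is tolerated. No finite torque limit allows a controller to tolerate all bounded residuals that decay like $t^{-1/3}$.

## V. Conclusions

Under a fixed torque limit, the TORA can shed the energy of a large cart oscillation at a sustained rate of order $\sqrt R$, and no faster. This fixes the order $R^{3/2}$ of the stopping time. It also makes $p=3$ the last exponent for which residuals in $L^p$ can be absorbed. The controller serves to show that these limits are attained. It uses exact measurements, high gain and a search for the initial state of its model, and no robustness to noise is claimed. The best constant in *Corollary 1* and the least torque limit in *Theorem 3* i) are not determined here.

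## VI. Appendix

### A. Proof of Lemma 1

The reflection $(\phi,\omega,Q)\mapsto(-\phi,-\omega,-Q)$ preserves (5), $h$ and $\omega q$. It therefore suffices to construct $J$ for $\omega>0$. There $\omega=P:=\sqrt{2(h-U)}$, and by (7)
$$
\frac d{dt}=P\partial_\phi+\mathcal D+\omega q\,\partial_h+F\partial_y,\qquad \mathcal D=y(\partial_x-\sigma\partial_h)+(\sigma-x)\partial_y .
$$

Let $\Sigma^k$ be the class of smooth functions, periodic in $\phi$, whose derivatives of each order $i\ge0$ in $(h,x,y)$ are bounded on $\Omega$ by a constant times $h^{k-i}$. Then $x,y\in\Sigma^1$. Also $P^{\pm1}\in\Sigma^{\pm1/2}$, because $|U|<h/4$. The operator $\mathcal D$ maps $\Sigma^k$ into itself and preserves parity in $\phi$. The function $P$ is even in $\phi$.

Start from the action $I=\langle P\rangle\in\Sigma^{1/2}$. Since $P_h=1/P$ and $P_x=\sigma/P$,
$$
\mathcal DI=y\left(\langle\sigma/P\rangle-\sigma\langle1/P\rangle\right).
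$$
Thus $\mathcal DI/P$ is even and has mean zero. Consequently
$$
J_1=-\int_0^\phi\frac{\mathcal DI}{P}\,d\phi
$$
is periodic and odd, and it lies in $y\Sigma^{-1}\subset\Sigma^0$. Next, $\mathcal DJ_1/P$ is periodic and odd, so it too has mean zero. Hence
$$
J_2=-\int_0^\phi\frac{\mathcal DJ_1}{P}\,d\phi\in\Sigma^{-1/2}.
$$
Put $J=I+J_1+J_2$. By construction, $(P\partial_\phi+\mathcal D)J=\mathcal DJ_2=O(h^{-1/2})$. Since $I_y=0$, we have $J_y=O(1/h)$. This proves (10).

We have $I=\sqrt{2h}+O(\rho/\sqrt h)$, $J_1=O(\rho/h)$ and $J_2=O(h^{-1/2})$. Moreover, $J_h=\langle1/P\rangle+O(1/h)$. These estimates give (8), and also
$$
JJ_h=\langle P\rangle\langle1/P\rangle+O(h^{-1/2}).
$$
Expanding $(1-U/h)^{\pm1/2}$ to second order yields
$$
\langle P\rangle\langle1/P\rangle=1+\frac{\langle U^2\rangle-\langle U\rangle^2}{4h^2}+O(\rho^3/h^3).
$$
Finally, $\langle U^2\rangle-\langle U\rangle^2=\kappa x^2+O(\rho)$, which proves (9). $\square$

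### B. Proof of Lemma 2

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $\Omega$ put
$$
\Psi=\tfrac12J^2\chi\big(J^2/(B\rho)\big).
$$
By (8), for a large constant $B=B(\varepsilon)$ we have $\Psi=0$ when $h\le7\rho$, and $\Psi=J^2/2$ when $h\ge2B\rho$. Extend $\Psi$ by zero to all of $\{\rho>1\}$, and let $W=E-\Psi$.

Suppose first that $h\le2B\rho$. Then $h$ and $\Psi$ are $O(\rho)$, and $\omega=O(\sqrt\rho)$. Hence $W=\rho^2/2+O(\rho)$ and $\dot E-yF=O(\sqrt\rho\,|q|)$. Within $\Omega$, regard $\Psi$ as a function of $(J,\rho)$. Its partial derivatives are $O(\sqrt\rho)$ and $O(1)$, respectively. By (10) and (7),
$$
\dot J=O(|q|+|F|+\rho^{-1/2}),\qquad |\dot\rho|\le1+|F|.
$$
This gives (12).

Suppose next that $h>2B\rho$. Then $W=E-J^2/2=\rho^2/2+O(\rho)$ by (8). In (11), the product of $\omega$ and the bracket is $O(\rho^2h^{-3/2}+1)=O(\sqrt\rho)$. This again gives (12). $\square$

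### C. Proof of Lemma 3

Here and in Appendix D, the constants in $O_*(\cdot)$ may depend on $\varepsilon,n,K,D,\delta,b$. The symbol $o(\cdot)$ refers to $R_0\to\infty$ with these parameters fixed. Both are uniform in $F$ and in the initial state.

Split $F$ according to whether $|F|\le1$. Hölder's inequality then gives, for any interval $\mathcal I$,
$$
\int_{\mathcal I}|F|\le|\mathcal I|^{2/3}\Big(\int_{\mathcal I}\mu(F)\Big)^{1/3}+\int_{\mathcal I}\mu(F). \tag{19}
$$
Within a cycle, $\int\mu(F)\le b/R_0$. Also $\Delta=24\sqrt{KR_0}/n$. So, given $\delta$, we can choose $b$ independently of $R_0$ so that $\int_{\mathcal I}|F|\le\delta/8$ for every interval $\mathcal I$ in the cycle with $|\mathcal I|\le\Delta$. Over the whole cycle, as long as $|Q|\le n$, (19) and (7) give
$$
T=O_*(\sqrt{R_0}\log R_0),\qquad \int|F|=O_*\big((\log R_0)^{2/3}\big),\qquad R(t)=R_0(1+o(1)). \tag{20}
$$

*Part 1: choice of $\bar X(0)$.* Let $\mathcal B$ be the cube of side $R_0^{-2}$ centered at $X(0)$. We claim that some $\bar X(0)\in\mathcal B$ makes $|\bar\omega|$ reach $2v$ by time $M\Delta$ for all $9^M$ sequences of shifts.

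The vector field of the model is complete and has divergence $\gamma$. The shifts preserve volume. So, for a fixed sequence, the map $\bar X(0)\mapsto\bar X(M\Delta)$ is a diffeomorphism with Jacobian $\exp(3M)$.

The cart amplitude of the model changes at rate at most $1$, and by at most $2\delta$ at each shift. It therefore stays below $2R_0$. If $|\bar\omega|$ does not reach $2v$, the final state lies in
$$
\{\rho\le2R_0,\ |\omega|\le2v\},
$$
a set of volume $O_*(R_0^{5/2})$. Since $9\exp(-3)<1/2$, the initial points that fail for at least one sequence have total volume at most
$$
2^{-M}O_*(R_0^{5/2})=O_*(R_0^{-17/2}).
$$
For large $R_0$ this is smaller than the volume $R_0^{-8}$ of $\mathcal B$. This proves the claim. Fix such a point.

*Part 2: the plant follows the model.* Under (14),
$$
\ddot e+2\lambda\dot e+\lambda^2e=-\sigma'F .
$$
The shifts do not affect $e$ or $\dot e$. Splitting $F$ as in (19), we obtain
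$$
\begin{aligned}
\lambda^2|e|+\lambda|\dot e|&\le CR_0^{-1}+C\lambda\int_0^t\exp\big(-\lambda(t-\tau)/2\big)|F(\tau)|\,d\tau\\
&\le C\left[R_0^{-1}+\lambda^{1/3}(b/R_0)^{1/3}+\lambda b/R_0\right]=O_*(R_0^{-1/6}).
\end{aligned}
$$
In particular, $e=O_*(R_0^{-7/6})$ and $\dot e=o(1)$.

Between shifts, $\frac d{dt}|z|\le C|e|+|F|$. Hence $|z|$ grows by at most $\delta/8+o(1)\le\delta/4$ from one shift to the next. If $|z|\le\delta$ just before a shift, then $|z|\le\delta/\sqrt2$ just after it. Since $z(0)=o(1)$ and $1/\sqrt2+1/4<1$, we have $|z|\le\delta$ throughout.

As $|\bar x|\le2R_0$, there is $C_0=C_0(\varepsilon)$ with
$$
|f(\bar X)-f(X)|\le C_0(|z|+R_0|e|)\le C_0\delta+o(1).
$$
Choose $\delta=n/(4C_0)$. While (14) is in use, $|\bar\omega|\le v+o(1)<2v$, so $|\gamma\bar\omega|\le n/4$. Therefore $|Q|\le n/2+o(1)\le n$. By Part 1, the inequality $|\bar\omega|<2v$ cannot hold on all of $[0,M\Delta]$. Hence (14) is in use for less than this time. $\square$

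### D. Proof of Lemma 4

Suppose that Step 2 begins at time $t_1$. By (20), $2h(t_1)=v^2+2U=KR_0+O(R_0)$.

*Part 1: the rotor keeps spinning.* Work on the maximal interval after $t_1$, within the cycle, on which
$$
KR_0/2<2h<2KR_0,\qquad R_0/2<R<2R_0 .
$$
For large $K$ and $R_0$, the state lies in $\Omega$ on this interval, and (8) gives $|\omega J_h|=1+O(1/K)+o(1)\ge1/2$. Thus (15) is well defined and $|Q|\le n$. Then (20) applies, and $\rho^2=R^2-2h$ gives $\rho=R_0(1+o(1))$.

Since $\dot\psi=1-x(\sigma+F)/\rho^2$, we have
$$
\cos k\psi=\frac1k\frac d{dt}\sin k\psi+O\Big(\frac{1+|F|}{R_0}\Big).
$$
Together with (20), this gives
$$
\int_{t_1}^t\cos k\psi\,d\tau=O(1),\qquad k=2,4. \tag{21}
$$
By (10) and (15),
$$
\dot J=\tfrac n2\cos2\psi+O(R_0^{-1/2}+|F|).
$$
Hence $J(t)-J(t_1)=O_*(\log R_0)$, and
$$
J(t)^2-J(t_1)^2=O_*(\sqrt{R_0}\log R_0). \tag{22}
$$
Now (8) gives $2h(t)=KR_0+O(R_0)$ for large $R_0$, with a constant independent of $K$. For large $K$, neither $h$ nor $R$ can therefore reach the ends of its range. The interval thus extends to the end of the cycle.

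*Part 2: Step 2 removes energy.* Insert (15) into (11). Use (8), $2h=KR_0(1+O(1/K))$ and $\rho=R_0(1+o(1))$. For large $R_0$, this gives
$$
\frac d{dt}\Big(E-\frac{J^2}2\Big)=-\frac{n\kappa\sqrt{R_0}}{2K^{3/2}}\left[\cos2\psi\cos^2\psi+O(1/K)\right]+O_*(1+R_0|F|).
$$
Here
$$
\cos2\psi\cos^2\psi=\tfrac14+\tfrac12\cos2\psi+\tfrac14\cos4\psi .
$$
Fix $K=K(\varepsilon)$ so large that Part 1 holds and the term $O(1/K)$ is at most $1/8$ in absolute value. Put $\alpha=\kappa/(16K^{3/2})$. Integrating and using (20)–(22), we find
$$
E(t)-E(t_1)\le-\alpha n\sqrt{R_0}\,(t-t_1)+o(R_0\log R_0). \tag{23}
$$

*Part 3: the whole cycle.* During Step 1, the terms of $\dot E$ that contain $F$ contribute $O(R_0\int|F|)=o(R_0\log R_0)$. While braking,
$$
\omega Q\le-nv\le-\alpha n\sqrt{R_0}.
$$
While (14) is in use, $\omega Q\le nv$, and this lasts less than $M\Delta=T/D$. With (23), it follows that at every time in the cycle
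$$
E(t)-E(0)\le n\sqrt{R_0}\left[(\sqrt K+\alpha)T/D-\alpha t\right]+o(R_0\log R_0).
$$
Choose $D=4(\sqrt K+\alpha)/\alpha$, and then take $\delta,b$ from *Lemma 3*. The quantity $n\sqrt{R_0}\,T=24D\sqrt K\,MR_0$ is of exact order $R_0\log R_0$. So, for large $R_*$, we always have $E(t)-E(0)\le CR_0\log R_0$. For a complete cycle we also have
$$
E(T)-E(0)\le-\tfrac12\alpha n\sqrt{R_0}\,T .
$$
Both claims now follow from $R(t)\le R_0+(E(t)-E(0))/R_0$. $\square$

### E. Proof of Theorem 2

Enlarge $R_*$ so that $R_*\ge3$ and $T\ge1$ in every cycle. The torque limit follows from *Lemma 4* and (17).

*Part 1: switching times do not accumulate.* On a bounded time interval, $R$ is bounded by (7). Each aborted cycle there uses at least a fixed positive amount of $\int\mu(F)$. Each complete cycle lasts at least one time unit. A local phase starts with $V\le V_1$, and during it
$$
\dot V=-\tfrac n2\dot\theta\tanh\dot\theta+F(y-\sigma'\omega). \tag{24}
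$$
It can therefore end only after using a fixed positive amount of $\int|F|$. So there are finitely many switches on every bounded interval.

From now on assume that $\int_0^\infty\mu(F)<\infty$.

*Part 2: every run of consecutive cycles is finite.* Let $R_k>R_*$ be the value of $R$ at the start of the $k$th cycle of a run. If that cycle is complete, then $R_{k+1}\le R_k-1$. If it is aborted, then *Lemma 4* and concavity give
$$
\log\log R_{k+1}-\log\log R_k\le\frac{C\log R_k}{R_k\log R_k}=\frac Cb\int_{\text{cycle }k}\mu(F).
$$
Summation shows that the $R_k$ are bounded, say by $\hat R$. Each aborted cycle then uses at least $b/\hat R$ of the finite integral $\int_0^\infty\mu(F)$. Hence only finitely many cycles are aborted. Every later cycle lowers $R$ by at least $1$, so the run ends.

*Part 3: convergence.* Consider (17) with $F=0$ and $\theta\in\mathbb R$. The function $V$ is proper, vanishes only at $X_r$, and does not increase. On a solution with $\dot V\equiv0$, the angle $\theta$ is constant, and (4) gives
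$$
\ddot\xi_s+\xi_s=0,\qquad \varepsilon\xi_s\cos\theta=\tfrac n2\tanh(\theta-r).
$$
If $\cos\theta=0$, the second equation forces $\theta=r$, which contradicts $\cos r\ne0$. Hence $\xi_s$ is constant, so $\xi_s=0$ and $\theta=r$. By LaSalle's principle, $X_r$ is globally asymptotically stable for this loop.

Given $\zeta\in(0,1/2]$, there is thus a time $\tau$ in which this loop takes $\{V\le V_1+1\}$ into $\{V\le\zeta/2\}$. By (19), $\int_t^{t+\tau}|F|\to0$ as $t\to\infty$. By Gronwall's inequality, for large $t$, every solution of the disturbed loop with $V(t)\le V_1+1$ therefore satisfies
$$
V\le V(t)+\zeta\ \text{ on }[t,t+\tau],\qquad V(t+\tau)\le\zeta .
$$
Taking $\zeta=1/2$ shows that a local phase which starts late enough never ends. By Parts 1 and 2, the controller therefore remains in one local phase from some time on. Since $\zeta$ is arbitrary, $V\to0$. This proves i).

*Part 4: the time bound.* If $F=0$, all cycles are complete and the $R_k$ decrease. By (16), the $k$th cycle lasts at most
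$$
\frac{\sqrt{R(0)}\,(R_k-R_{k+1})}{cn}.
$$
Summing over the cycles proves ii). $\square$

## References

[1] C.-J. Wan, D. S. Bernstein and V. T. Coppola, "Global stabilization of the oscillating eccentric rotor," *Nonlinear Dynamics*, vol. 10, 1996.

[2] R. T. Bupp, D. S. Bernstein and V. T. Coppola, "A benchmark problem for nonlinear control design," *Int. J. Robust Nonlinear Control*, vol. 8, 1998.

[3] M. Jankovic, D. Fontaine and P. V. Kokotović, "TORA example: cascade- and passivity-based control designs," *IEEE Trans. Control Syst. Technol.*, vol. 4, 1996.

[4] G. Escobar, R. Ortega and H. Sira-Ramírez, "Output-feedback global stabilization of a nonlinear benchmark system using a saturated passivity-based controller," *IEEE Trans. Control Syst. Technol.*, vol. 7, 1999.

[5] Z.-P. Jiang and I. Kanellakopoulos, "Global output-feedback tracking for a benchmark nonlinear system," *IEEE Trans. Autom. Control*, vol. 45, 2000.

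[6] J. Huang and G. Hu, "Control design for the nonlinear benchmark problem via the output regulation method," *J. Control Theory Appl.*, vol. 2, 2004.

[7] F. Celani, "Output regulation for the TORA benchmark via rotational position feedback," *Automatica*, vol. 47, 2011.

[8] Q. Quan and K.-Y. Cai, "Additive-state-decomposition-based tracking control for TORA benchmark," arXiv:1211.6827, 2012.

[9] A. Fedorov and A. Ovseevich, "Asymptotic control theory for a system of linear oscillators," arXiv:1308.6090.

[10] W. Liu, Y. Chitour and E. Sontag, "On finite-gain stabilizability of linear systems subject to input saturation," *SIAM J. Control Optim.*, vol. 34, 1996.

[11] X. Wang, A. Saberi, H. F. Grip and A. A. Stoorvogel, "Control of open-loop neutrally stable systems subject to actuator saturation and external disturbances," *Int. J. Robust Nonlinear Control*, vol. 23, 2013.

[12] Y. Chitour, "On the $L^p$-stabilization of the double integrator subject to input saturation," *ESAIM Control Optim. Calc. Var.*, vol. 6, 2001.

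[13] G. Shi and A. Saberi, "On the input-to-state stability (ISS) of a double integrator with saturated linear control laws," *Proc. American Control Conference*, 2002.

[14] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, 2006.

[15] M. Hairer and J. C. Mattingly, "Slow energy dissipation in anharmonic oscillator chains," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[16] N. Cuneo, J.-P. Eckmann and C. Poquet, "Non-equilibrium steady state and subgeometric ergodicity for a chain of three coupled rotors," arXiv:1411.0400.

[17] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[18] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.
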